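# Sharp stability thresholds for the momentum and the Nesterov optimizer under arbitrary learning rate schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich, Graeber, Jentzen, and Riekert call an optimizer strongly stable on a parameter set if it stays bounded on diagonal quadratic problems however the learning rate moves within that set. They call it super strongly stable if the curvatures may move as well, and they establish both properties for Adam. We ask on which sets the momentum and the Nesterov optimizer have these properties.

For ranges that contain zero we determine the exact thresholds, and we obtain a priori bounds for bounded data up to the strong threshold. The thresholds reverse the ranking of the methods for constant learning rates. For momentum with parameter 0.9, the admissible product of learning rate and curvature drops from 38 to about 0.32.

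For arbitrary ranges we prove that momentum is stable if and only if it is stable along square wave schedules. The worst-case frequency is unique and takes every value in $[0,1]$ along the boundary of stability. In particular, for every momentum parameter there are ranges in which all periodic schedules converge while an aperiodic one does not. The set of stable ranges is not semialgebraic.

## 1 Introduction

Gradient based optimizers are rarely run with a constant learning rate. Warm-up, decay, restarts, and adaptive rules all move it within some range. It is therefore natural to ask which ranges are safe whatever the schedule.

Dereich, Graeber, Jentzen, and Riekert [6] formalize this through the notions of strong and super strong asymptotic stability. They prove that Adam is strongly stable on every bounded parameter set, and super strongly stable on every compact set with positive curvatures. Their exact results for the momentum and the Nesterov optimizer concern constant parameters. For momentum with arbitrary schedules they give a sufficient smallness condition. In this article we give necessary and sufficient conditions.

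### 1.1 Strong and super strong stability

We treat both methods at once. In the next definition $\alpha$ is the momentum decay parameter and $\kappa$ is the weight of the past gradients in the update.

**Definition 1.1** (cf. [6, Subsection 5.1]). Let $d\in\mathbb N$, $\alpha\in(0,1)$, $\kappa\in[\alpha^2,\alpha]$, and $\mathcal A\subseteq[0,\infty)^{d+1}$. The *$\alpha$-$\kappa$-optimizer* is the recursion
$$
m_0=0,\qquad m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad \Theta_n=\Theta_{n-1}-\gamma_n\big[\kappa m_{n-1}+(1-\kappa)g_n\big]. \tag{1}
$$
Take $g_n=\operatorname{diag}(\lambda_n)(\Theta_{n-1}-\vartheta)$. The optimizer is *super strongly $\mathcal A$-stable* if $(\Theta_n)$ is bounded for all $\Theta_0,\vartheta\in\mathbb R^d$ and all sequences $(\gamma_n,\lambda_n)$ in $\mathcal A$. It is *strongly $\mathcal A$-stable* if this holds for those sequences in which $\lambda_n$ does not depend on $n$.

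The choice $\kappa=\alpha$ is the momentum optimizer of [6]. The choice $\kappa=\alpha^2$ is the Nesterov optimizer of [6] run with the learning rates $(1-\alpha)\gamma_n$. With this normalization both methods respond to a constant gradient, in the long run, like gradient descent (GD). Intermediate values of $\kappa$ give quasi-hyperbolic momentum [15].

For constant parameters and $d=1$, the recursion is stable exactly when
$$
\gamma\lambda\le h^*:=\frac{2(1+\alpha)}{1+\alpha-2\kappa} \tag{2}
$$
(see Lemmas 2.1 and 2.2). In the normalization of [6], the Nesterov case of (2) reads $\gamma\lambda\le 2(1+\alpha)/(1+2\alpha)$. This agrees with [4]. The constant stated in [6, Theorem 1.2(i)] contains an extra factor $1-\alpha$, and we do not use it.

### 1.2 Stability thresholds and a priori bounds

The *first descent* of a real sequence is its longest non-increasing initial segment, which may be infinite. Our first result reduces stability under all schedules to the first descent of one explicit sequence.

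**Theorem 1.2** (Thresholds). *Let $d\in\mathbb N$, $\alpha\in(0,1)$, $\kappa\in[\alpha^2,\alpha]$, and $\Gamma,\Lambda\in(0,\infty)$. Put $h=\Gamma\Lambda$ and $\mathcal A=[0,\Gamma]\times[0,\Lambda]^d$, and define*
$$
\begin{gathered}
x_0=1,\quad x_1=1-h,\quad x_{n+1}=\big(1+\alpha-(1-\kappa)h\big)x_n-\big(\alpha-(\alpha-\kappa)h\big)x_{n-1},\\
z_0=1-\frac{\kappa h}{1-\alpha},\qquad z_n=z_{n-1}-hx_{n-1}.
\end{gathered} \tag{3}
$$
*There exist numbers $0<s_2\le s_1\le2$, depending only on $(\alpha,\kappa)$, with the following properties.*

*(i) The optimizer is strongly $\mathcal A$-stable if and only if the first descent of $(x_n)$ lies in $[-1,1]$. This holds if and only if $h\le s_1$.*

*(ii) The optimizer is super strongly $\mathcal A$-stable if and only if the first descent of $(z_n)$ lies in $[-1,1]$. This holds if and only if $h\le s_2$.*

*(iii) We have $s_1=2$ if and only if $\kappa\le\frac12$. We have $s_2\le\frac{2(1-\alpha)}{1-\alpha+\kappa}$, with equality if and only if $\kappa\le1-\alpha$.*

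*(iv) Both $s_1$ and $s_2$ are non-increasing in $\kappa$.*

*(v) As $\alpha\to1$ we have $s_i/(1-\alpha)\to L_i$ uniformly in $\kappa$. Here $L_1\approx3.045$ and $L_2\approx1.470$ are the unique solutions in $(1,\infty)$ of*
$$
\sqrt{4L_i-1}\,\ln L_i=(2-i)\pi+2\arcsin\frac1{2\sqrt{L_i}},\qquad i\in\{1,2\}.
$$

For GD the threshold is $2$ under all three notions of stability. By (2), constant learning rates rank the normalized methods as GD < Nesterov < momentum. By Theorem 1.2, arbitrary schedules rank them as GD ≥ Nesterov ≥ momentum. For momentum with $\alpha=0.9$ we have $h^*=38$, while numerical evaluation of (3) gives $s_1\approx0.32$ and $s_2\approx0.155$.

The number $s_1$ also governs problems with bounded data.

**Theorem 1.3** (A priori bounds). *In the setting of Theorem 1.2 assume $\Gamma\Lambda<s_1$. Then there exists $C\in\mathbb R$ with the following property. For all $\mathfrak c\ge0$ and $\lambda\in[0,\Lambda]^d$, and all sequences $\gamma_n\in[0,\Gamma]$ and $X_n\in[-\mathfrak c,\mathfrak c]^d$, the recursion (1) with $g_n=\operatorname{diag}(\lambda)(\Theta_{n-1}-X_n)$ satisfies*
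$$\sup_n\|\Theta_n\|_\infty\le C(\|\Theta_0\|_\infty+\mathfrak c).$$

The bound is pathwise, so $X_n$ may be a mini-batch mean of bounded random variables. By Theorem 1.2 it fails for $\Gamma\Lambda>s_1$. For momentum, such a bound is proved in [6, Subsection 5.4] under the condition $\Gamma\max\{1,\Lambda\}\le(1-\alpha)/(1+2\alpha)$. As $\alpha\to1$, the sharp threshold is about $9.1$ times larger.

### 1.3 General ranges for the momentum optimizer

We now drop the assumption that the ranges contain zero. For $d=1$ and $\vartheta=0$, one step of (1) multiplies the column vector $(m,\Theta)$ by
$$
A(\gamma,\lambda)=\begin{pmatrix}\alpha&(1-\alpha)\lambda\\-\kappa\gamma&1-(1-\kappa)\gamma\lambda\end{pmatrix}. \tag{4}
$$
Let $p\in\mathbb Z$ and $q\in\mathbb N$ be coprime. A sequence $(t_n)$ is a *$p/q$-square wave with levels $t_-\le t_+$* if there are $j\in\mathbb Z$ and $k\in\{0,\dots,q\}$ such that
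$$t_n=\begin{cases}t_+&\text{if }(np+j)\bmod q<k,\\ t_-&\text{otherwise.}\end{cases}$$

**Theorem 1.4** (Square waves decide stability). *Let $d\in\mathbb N$, $\kappa=\alpha\in(0,1)$, $0\le\gamma_-\le\gamma_+$, and $0\le\lambda_-\le\lambda_+$. The momentum optimizer is super strongly $[\gamma_-,\gamma_+]\times[\lambda_-,\lambda_+]^d$-stable if and only if*
$$
\big|\operatorname{tr}\big(A(\gamma_q,\lambda_q)\cdots A(\gamma_1,\lambda_1)\big)\big|\le1+\alpha^q \tag{5}
$$
*for all coprime $p,q$ and all $p/q$-square waves $(\gamma_n)$ and $(\lambda_n)$ with levels $\gamma_\pm$ and $\lambda_\pm$.*

The case $\lambda_-=\lambda_+$ characterizes strong stability. It involves at most $q(q+1)$ inequalities of period $q$, rather than one for each of the $2^q$ two-valued schedules.

Our last result shows that no bound on $q$ is possible. We normalize the curvature to $1$ and call an interval $[a,b]\subseteq[0,\infty)$ *safe* if momentum is strongly $[a,b]\times\{1\}$-stable. A $q$-periodic schedule is *critical* if $A(\gamma_q,1)\cdots A(\gamma_1,1)$ has spectral radius $1$.

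**Theorem 1.5** (The boundary of strong stability). *Let $\kappa=\alpha\in(0,1)$. For every $c\in(0,h^*)$ there is a largest safe interval $I_c=[c-\tau(c),c+\tau(c)]$ centered at $c$. Moreover, there is a continuous surjection $\omega\colon(0,h^*)\to[0,1]$ such that the following statements hold.*

*(i) The function $\tau$ is positive and $1$-Lipschitz, and it satisfies $\tau(c)=\tau(h^*-c)$ and $\tau(h^*/2)=1$. We have $\tau(c)=c$ if and only if $c\le s_1/2$.*

*(ii) If $\omega(c)=p/q$ in lowest terms, then some $p/q$-square wave with levels $c\pm\tau(c)$ is critical. The period of every critical schedule in $I_c$ is then a multiple of $q$.*

*(iii) If $\omega(c)$ is irrational, then momentum converges geometrically to the minimizer along every periodic schedule in $I_c$. Along some aperiodic schedule in $I_c$ it does not converge to the minimizer.*

*(iv) For every $Q\in\mathbb N$ there is an unsafe interval in which all schedules of period at most $Q$ converge geometrically.*

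*(v) The set $\{(a,b)\colon[a,b]\text{ is safe}\}$ is not semialgebraic.*

Since $\omega$ is surjective, case (iii) occurs for uncountably many $c$. We prove Theorems 1.4 and 1.5 for momentum only. As in [6], time-varying Hessians are always diagonal.

### 1.4 Literature review

The closest work is [6], discussed above. The heavy-ball method with constant parameters on a fixed smooth function is studied in [7, 9, 13] and, recently, in [17]. Periodic learning rates on quadratic problems are used for acceleration in [8]. Here the schedule is arbitrary.

In control theory, ours is an absolute stability problem. Its planar continuous-time version is classical, and its worst cases are periodic bang-bang controls [14, 16, 18]. The limit $L_1$ is the threshold for the oscillator $\ddot x+\dot x+k(t)x=0$ with $0\le k\le L$, and we claim no novelty for this constant. Theorem 1.5 shows that periodicity is lost in discrete time.

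Our tools come from the theory of the joint spectral radius. Section 2 uses invariant convex hulls as in [10] and a reduction to rank-one matrices (cf. [5]). Theorem 1.5(iii) yields counterexamples to the finiteness conjecture of Lagarias and Wang, which was first disproved for other matrices in [3]. Kozyakin [12] introduced the idea of obtaining a discontinuous circle map from a Barabanov norm [1] and exploiting the continuity of its rotation number. He also proved that stability of general matrix pairs is not a semialgebraic condition [11].

Our contribution is to establish these phenomena for the momentum optimizer itself, for every $\alpha$, together with the exact thresholds and the square wave criterion. The momentum matrices may have complex eigenvalues, so no invariant cone is available. We use a factorization into shears instead.

### 1.5 Structure of this article

Section 2 treats ranges that contain zero and proves Theorems 1.2 and 1.3. Section 3 describes the schedules of fastest growth for momentum. Section 4 uses this description to prove Theorems 1.4 and 1.5.

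## 2 A priori bounds for the momentum and the Nesterov optimizer

The starting point of this section is that a step with vanishing learning rate or vanishing curvature is a convex combination of the identity and a rank-one projection (Lemma 2.2). This yields explicit invariant sets (Proposition 2.3), from which the thresholds follow.

The coordinates in (1) decouple, so from now on $d=1$ and $\vartheta=0$. A *trajectory* of a schedule $(\gamma_n,\lambda_n)$ is a sequence $v_n=A(\gamma_n,\lambda_n)v_{n-1}$ in $\mathbb R^2$. We write $e_0=(0,1)$ and $e_1=(1,1)$. The second coordinate of $v$ is denoted by $\theta(v)$, and the spectral radius by $\operatorname{sr}$.

For $\Lambda>0$, rescaling the first coordinate conjugates $A(\gamma,\lambda)$ to $A(\gamma\Lambda,\lambda/\Lambda)$. Hence strong stability in Theorem 1.2 concerns the schedules in $[0,h]\times\{1\}$, and super strong stability those in $[0,h]\times[0,1]$.

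### 2.1 One step analysis

The first lemma shows that the initialization $m_0=0$ plays no role.

**Lemma 2.1.** *Consider a bounded schedule in which not all $\lambda_n$ vanish. Suppose that some trajectory is unbounded (respectively, does not tend to $0$). Then, for some shift of the schedule, the trajectory from $e_0$ has a second coordinate that is unbounded (respectively, does not tend to $0$). In particular, stability fails as soon as a product of admissible matrices has spectral radius larger than $1$.*

*Proof.* Let $E_j$ be the space of initial vectors whose trajectory under the schedule shifted by $j$ is bounded (respectively, tends to $0$). By assumption no $E_j$ equals $\mathbb R^2$. Moreover, $A(\gamma_{j+1},\lambda_{j+1})E_j\subseteq E_{j+1}$.

Choose $j$ with $\lambda_{j+1}\ne0$. Then $A(\gamma_{j+1},\lambda_{j+1})e_0$ and $e_0$ are linearly independent, so $e_0\notin E_j\cap E_{j+1}$. By (1), the first coordinate of a trajectory is bounded (respectively, tends to $0$) whenever the second coordinate has this property. This proves the first claim.

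For the last claim, repeat the product periodically. Its curvatures do not all vanish, since otherwise it would be triangular with spectral radius $1$. ∎

In the rest of this section we fix $h>0$ and put
$$
A=A(h,1),\qquad\delta=\det A=\alpha-(\alpha-\kappa)h,\qquad v_n=A^ne_1,\qquad\zeta(\mu,x)=x-\frac{\kappa h}{1-\alpha}\mu .
$$
We denote the first coordinate of $v_n$ by $\mu_n$. Note that $|\delta|\le\alpha$ if $h\le2$.

**Lemma 2.2.** *The following statements hold.*

*(i) We have $\theta(v_n)=x_n$ and $\zeta(v_n)=z_n$ for $n\ge0$. For $n\ge1$ we have*
$$
x_n=\delta x_{n-1}+(1-\alpha)z_n,\qquad Ae_0=\delta e_0+(1-\alpha)v_1,\qquad v_{n+1}=\alpha v_n-\delta x_{n-1}e_0+x_nAe_0. \tag{6}
$$

*(ii) Define the projections $\Pi_0v=\theta(v)e_0$, $\Pi_1v=\theta(v)e_1$, and $\Pi_2v=\zeta(v)e_0$. Then $A(0,0)$, $A(0,1)$, and $A(h,0)$ equal $\alpha I+(1-\alpha)\Pi_i$ for $i=0,1,2$, respectively. Their $k$-th powers are $\alpha^kI+(1-\alpha^k)\Pi_i$.*

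*(iii) We have $\operatorname{sr}(A)<1$ for $0<h<h^*$ and $\operatorname{sr}(A)>1$ for $h>h^*$. For $h=h^*$ the eigenvalues of $A$ are $-1$ and $-\delta\in(-1,1)$.*

*Proof.* The Cayley–Hamilton theorem and $v_1=(1,1-h)$ give $\theta(v_n)=x_n$. Item (ii), the formula for $Ae_0$, and the identities
$$
\zeta(Av)=\zeta(v)-h\theta(v),\qquad\theta(Av)=\delta\theta(v)+(1-\alpha)\zeta(Av),\qquad Av=A(h,0)v+\theta(v)(Ae_0-e_0)
$$
follow by direct computation from (4). These identities give the rest of (i).

The characteristic polynomial $\chi$ of $A$ satisfies
$$\chi(1)=(1-\alpha)h,\qquad\chi(-1)=(1+\alpha-2\kappa)(h^*-h),\qquad\chi(0)=\delta<1.$$
The Schur–Cohn criterion gives the first claim in (iii). If $h>h^*$, there is a root below $-1$. If $h=h^*$, then $-1$ is a root and $2(1+\delta)=\chi(1)>0$. ∎

### 2.2 Invariant convex sets

We write $\operatorname{aco}S$ for the convex hull of $S\cup(-S)$, and we put
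$$\mathcal K=\operatorname{aco}\{v_0,v_1,\dots\},\qquad\mathcal K'=\operatorname{aco}\{e_0,v_0,v_1,\dots\}.$$
Both sets are neighborhoods of $0$, because $v_0$ and $v_1$ are linearly independent.

**Proposition 2.3.** *(i) Strong stability holds if and only if $\sup_n|x_n|\le1$. In this case $\mathcal K\subseteq[-1,1]^2$, and $\mathcal K$ is invariant under $\Pi_1$ and under $A(\gamma,1)$ for all $\gamma\in[0,h]$.*

*(ii) Super strong stability holds if and only if $\sup_n|z_n|\le1$. In this case $|\zeta|\le1$ on $\mathcal K'$, and $\mathcal K'$ is invariant under $A(\gamma,\lambda)$ for all $(\gamma,\lambda)\in[0,h]\times[0,1]$.*

*Proof.* As $k\to\infty$ we have
$$A(0,1)^kA^n\to\Pi_1A^n,\qquad A(h,0)^kA^nA(0,1)^k\to\Pi_2A^n\Pi_1.$$
The first limit has the eigenvalue $x_n$ with eigenvector $e_1$. The second has the eigenvalue $z_n$ with eigenvector $e_0$. By continuity of the spectral radius and Lemma 2.1, both conditions are necessary.

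Assume $\sup_n|x_n|\le1$. Since $\mu_n=\alpha\mu_{n-1}+(1-\alpha)x_{n-1}$, we get $\mathcal K\subseteq[-1,1]^2$. Hence $\Pi_1\mathcal K\subseteq\mathcal K$, and therefore $A(0,1)\mathcal K\subseteq\mathcal K$. By construction $A\mathcal K\subseteq\mathcal K$. Every $A(\gamma,1)$ with $\gamma\in[0,h]$ is a convex combination of these two matrices. This proves (i).

Assume $\sup_n|z_n|\le1$. Then $z_1\ge-1$ gives $h\le2$, so $|\delta|\le\alpha$. By (6) we have $|x_n|\le1$ for all $n$ and $Ae_0\in\mathcal K'$. Thus $\mathcal K'\subseteq[-1,1]^2$ is invariant under $A$, and $|\theta|,|\zeta|\le1$ on $\mathcal K'$. Consequently $\mathcal K'$ is invariant under $\Pi_0,\Pi_1,\Pi_2$, and hence under $A(0,0)$, $A(0,1)$, and $A(h,0)$. Since $A(\gamma,\lambda)$ is affine in each variable, (ii) follows. ∎

**Lemma 2.4.** *If the first descent of $(x_n)$ lies in $[-1,1]$, then the whole sequence does. The same holds for $(z_n)$.*

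*Proof.* In both cases the first descent contains the index $1$, which gives $h\le2$. We may assume that it ends at a finite index $N\ge1$.

*The sequence $(x_n)$.* If $\kappa\le\frac12$, all absolute row sums of $A(0,1)$ and $A(2,1)$ equal $1$. Then $[-1,1]^2$ is invariant under $A$, and we are done.

Let $\kappa>\frac12$, so that $\delta\ge2\kappa-\alpha>0$. It suffices to show that $v_{N+1}$ lies in $\mathcal K_N=\operatorname{aco}\{v_0,\dots,v_N\}$, because then $A\mathcal K_N\subseteq\mathcal K_N$. Put
$$y_n=\kappa\mu_n+(1-\kappa)x_n=(x_n-x_{n+1})/h,$$
so that $y_{N-1}\ge0>y_N$. By induction, $\mu_n\ge x_n$ along the first descent. Hence $-1\le x_N\le y_N<0$, and $t=y_N/x_N$ lies in $(0,1]$. We have
$$v_N=(1-t)\,x_N\,(1-1/\kappa,\,1)+tx_Nv_0.$$
Applying $A$ gives
$$
v_{N+1}=(1-t)u+tx_Nv_1\qquad\text{with}\qquad u=x_N\,(1-\alpha/\kappa,\,1).
$$
A direct computation shows that $\kappa\mu_N+(\alpha-\kappa)x_N=\delta y_{N-1}\ge0$. Therefore
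$$x_N\le x_N(1-\alpha/\kappa)\le\mu_N.$$
So $u$ lies on the segment from $x_Nv_0$ to $v_N$, and $v_{N+1}\in\mathcal K_N$.

*The sequence $(z_n)$.* Here $x_{N-1}\ge0>x_N$. On $\mathcal K_N'=\operatorname{aco}\{e_0,v_0,\dots,v_N\}$ we have $|\zeta|\le1$, and $Ae_0\in\mathcal K_N'$ by (6). Again it suffices to show that $v_{N+1}\in\mathcal K_N'$.

If $\delta\ge0$, the absolute values of the coefficients in the last identity of (6) sum to
$$\alpha+\delta x_{N-1}-x_N=\alpha-(1-\alpha)z_N\le1.$$

If $\delta<0$, then $h>1$ and $N=1$, and (6) gives $v_2=(1-(1-\alpha)h)v_1-h\delta e_0$. We have $|\delta|\le\alpha$ and $|\delta|\le2\alpha(1-\alpha)-\alpha\le1-\alpha$. The absolute values of the two coefficients therefore sum to
$$\max\{1-h(1-\alpha-|\delta|),\;h(1-\alpha+|\delta|)-1\}\le1.\qquad∎$$

### 2.3 Asymptotic analysis of the thresholds

*Proof of Theorem 1.2.* *Items (i) and (ii).* The descent criteria follow from Proposition 2.3 and Lemma 2.4. For either notion, stability for $h$ implies stability for all smaller values. By Proposition 2.3, the stable values of $h$ form a relatively closed subset of $(0,2]$. Super strong stability implies strong stability. It remains to show that small $h$ are super strongly stable.

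For small $h$ the eigenvalues $r_1,r_2$ of $A$ are close to $1$ and $\alpha$, and they satisfy $0<r_2<r_1<1$ and $r_2<x_1$. Since $x_{n+1}-r_2x_n=r_1^n(x_1-r_2)$, all $x_n$ are positive. Hence $z_n$ decreases from $z_0\le1$ to its limit $0$.

*Item (iii).* If $\kappa\le\frac12$, the invariance of $[-1,1]^2$ noted above gives $s_1=2$. If $\kappa>\frac12$ and $h=2$, then $x_2=1-4\kappa<-1$.

Next, $z_1\ge-1$ is equivalent to $h\le\bar h:=2(1-\alpha)/(1-\alpha+\kappa)$. For $h=\bar h$ we have $z_1=-1$ and $z_2=-1-\bar h(1-\bar h)$. There are three cases.

- If $\bar h<1$, then $z_2<-1$.
- If $\bar h>1$, the first descent ends at $z_1=-1$.
- If $\bar h=1$, then $x_2=-\kappa<0$, and the first descent ends at $z_2=-1$.

Since $\bar h\ge1$ is equivalent to $\kappa\le1-\alpha$, this proves (iii).

*Item (iv).* Let $\tilde\kappa\in[\alpha^2,\kappa]$, and mark the corresponding objects by tildes. If $n+1$ is an index of the first descent of $(\tilde x_n)$, then $\tilde\mu_n\ge\tilde x_n$ and
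$$0\le\tilde\kappa\tilde\mu_n+(1-\tilde\kappa)\tilde x_n\le\kappa\tilde\mu_n+(1-\kappa)\tilde x_n.$$
Hence $\tilde v_{n+1}=A(\gamma,1)\tilde v_n$ for some $\gamma\in[0,h]$, where the matrix is formed with $\kappa$. If $h\le s_1$, it follows that $\tilde v_n\in\mathcal K$ along this descent. Thus $h\le\tilde s_1$.

Now let $n$ be an index of the first descent of $(\tilde z_n)$. Then $\tilde x_0,\dots,\tilde x_{n-1}\ge0$, and so $\tilde\mu_0,\dots,\tilde\mu_n\ge0$. Thus $n$ is also an index of the first descent of $(\tilde x_n)$. If $h\le s_2$, we obtain $\tilde v_n\in\mathcal K'$ and
$$1\ge\tilde z_n\ge\zeta(\tilde v_n)\ge-1.$$
Thus $h\le\tilde s_2$.

*Item (v).* Fix $L>\frac14$ and let $h=L(1-\alpha)$. Uniformly in $\kappa$,
$$
A=I+(1-\alpha)B+O((1-\alpha)^2),\qquad B=\begin{pmatrix}-1&1\\-L&0\end{pmatrix}.
$$
By convergence of the Euler scheme, $v_n-e^{n(1-\alpha)B}e_1\to0$ as $\alpha\to1$, uniformly for bounded $n(1-\alpha)$. With $\sigma=\sqrt{L-1/4}$ and $\phi=\arcsin(1/(2\sqrt L))$, the coordinates of $e^{tB}e_1$ are
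$$
\mu(t)=e^{-t/2}\frac{\cos(\sigma t-\phi)}{\cos\phi},\qquad x(t)=\sqrt L\,e^{-t/2}\frac{\sin(2\phi-\sigma t)}{\cos\phi}.
$$
Their first zeros are $T_1=(\pi/2+\phi)/\sigma$ and $T_2=2\phi/\sigma$, and both are sign changes.

The first descent of $(x_n)$ ends when $\kappa\mu_n+(1-\kappa)x_n$ first becomes negative. That of $(z_n)$ ends when $x_n$ first becomes negative. The final values of the two descents therefore converge to
$$x(T_1)=-\sqrt Le^{-T_1/2}\qquad\text{and}\qquad -L\mu(T_2)=-Le^{-T_2/2}.$$
Since $T_1$ and $T_2$ decrease in $L$, both limits decrease strictly in $L$, from $0$ to $-\infty$. They equal $-1$ exactly at $L_1$ and $L_2$, respectively. Together with (i) and (ii), this proves (v). ∎

### 2.4 A priori bounds for bounded data

*Proof of Theorem 1.3.* Let $h=\Gamma\Lambda<s_1$. For $n\ge1$ consider the function
$$(h_1,\dots,h_n)\mapsto\theta\big(A(h_n,1)\cdots A(h_1,1)e_1\big).$$
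It is non-constant and affine in each variable, hence harmonic. By Proposition 2.3 it is bounded by $1$ in modulus on $[0,s_1]^n$. The strong maximum principle gives $|x_n|<1$. Since $\operatorname{sr}(A)<1$, there is $r\in(\operatorname{sr}(A),1)$ with $|x_n|\le r^n$ for all $n$.

Let $\|\cdot\|$ be the norm whose unit ball is the closure of $\operatorname{aco}\{r^{-n}v_n\colon n\ge0\}$. Then $\|A\|\le r$ and $\|\Pi_1\|\le1$. By convexity,
$$\|A(\gamma,1)\|\le1-(1-r)\gamma/h\qquad\text{for }\gamma\in[0,h].$$

Put $h_n=\gamma_n\lambda\in[0,h]$. Let $u_n=(\bar\Theta_n,\Theta_n)$, where $\bar\Theta_0=0$ and $\bar\Theta_n=\alpha\bar\Theta_{n-1}+(1-\alpha)\Theta_{n-1}$. By (1),
$$u_n=A(h_n,1)u_{n-1}+h_n\eta_ne_0,$$
where $\eta_n$ is a combination of $X_1,\dots,X_n$ with non-negative weights of sum at most $1$. Thus $|\eta_n|\le\mathfrak c$, and induction gives
$$\|u_n\|\le\max\Big\{\|u_0\|,\ \frac{h\,\mathfrak c\,\|e_0\|}{1-r}\Big\}.\qquad∎$$

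## 3 Extremal schedules for the momentum optimizer

From now on $\kappa=\alpha$. In this section we show that the fastest growth is generated by a monotone circle map. This leads to square waves (Proposition 3.2) and to a well-defined frequency (Proposition 3.3).

### 3.1 Barabanov norms and circle maps

We use two known results.

**(B)** (Barabanov [1].) Let $\mathcal M$ be a compact set of real $2\times2$ matrices without a common invariant line, and let
$$\rho=\lim_{n\to\infty}\max_{M_i\in\mathcal M}\|M_n\cdots M_1\|^{1/n}$$
be its joint spectral radius. Then there is a norm $\mathcal N$ with $\max_{M\in\mathcal M}\mathcal N(Mv)=\rho\,\mathcal N(v)$ for all $v$. We call it a *Barabanov norm*. Conversely, iterating such an identity shows that its constant must be $\rho$.

**(R)** (See [19].) Let $F\colon\mathbb R\to\mathbb R$ be non-decreasing, not necessarily continuous, with $F(\xi+1)=F(\xi)+1$. Then $F$ has a rotation number $\omega$, which satisfies $|F^n(\xi)-\xi-n\omega|\le1$ for all $n$ and $\xi$.

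Iterating an inequality $F^j(\xi)\le\xi+k$ gives $j\omega\le k$, and likewise for the reverse inequality. So for $j\in\mathbb N$ and $k\in\mathbb Z$,
$$
j\omega>k\ \Rightarrow\ F^j(\xi)>\xi+k,\qquad j\omega<k\ \Rightarrow\ F^j(\xi)<\xi+k. \tag{7}
$$

The momentum matrices factorize as
$$
A(\gamma,\lambda)=G(\gamma)H(\lambda)D,\quad G(\gamma)=\begin{pmatrix}1&0\\-\gamma&1\end{pmatrix},\quad H(\lambda)=\begin{pmatrix}1&(1-\alpha)\lambda\\0&1\end{pmatrix},\quad D=\begin{pmatrix}\alpha&0\\0&1\end{pmatrix}.
$$
Call a box $[\gamma_-,\gamma_+]\times[\lambda_-,\lambda_+]\subseteq[0,\infty)^2$ *regular* if it is not a single point and $\gamma_+\lambda_+>0$.

The matrices of a regular box have no common invariant line. Indeed, if $\gamma_-<\gamma_+$, such a line is invariant under $G(\gamma_+-\gamma_-)$ and so equals $\mathbb Re_0$. If $\lambda_-<\lambda_+$, it is invariant under $D^{-1}H(\lambda_+-\lambda_-)D$ and so equals $\mathbb R(1,0)$. Neither line is invariant under $A(\gamma_+,\lambda_+)$.

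Hence (B) applies, and $\rho\ge\sqrt\alpha$ because all determinants equal $\alpha$. Given a Barabanov norm $\mathcal N$, a step is *extremal* if it multiplies $\mathcal N$ by $\rho$. A non-zero trajectory is extremal if all its steps are.

We describe lines by *angles* $\xi\in\mathbb R$ modulo $1$, using $u(\xi)=(\sin\pi\xi,\cos\pi\xi)$. The matrices $G(\gamma)$, $H(\lambda)$, and $D$ act on angles by increasing homeomorphisms of $\mathbb R$ that commute with integer translations. We choose the ones that fix $\mathbb Z$, $\frac12+\mathbb Z$, and $\frac12\mathbb Z$ pointwise, respectively.

Composition assigns a sequence of real angles $(\xi_n)$ to every non-zero trajectory $(v_n)$. The three factors have positive eigenvalues. Therefore, if $v_0$ is a positive multiple of $u(\xi_0)$, then $v_n$ is a positive multiple of $u(\xi_n)$ for all $n$.

For $S=G$ put $\ell(r)=(1,-r)$, and for $S=H$ put $\ell(r)=((1-\alpha)r,1)$. In both cases $S(t)\ell(r)=\ell(r+t)$. The parameter $r\in\mathbb R$ describes all lines except the fixed line of $S$, and it increases with the angle.

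**Lemma 3.1.** *Let $S\in\{G,H\}$, let $t_-<t_+$, and let $\mathcal N$ be any norm. There is a non-empty compact interval $Z$ such that the function $t\mapsto\mathcal N(S(t)\ell(r))$ on $[t_-,t_+]$ has*

- *the unique maximizer $t_-$ if $r<\min Z$,*
- *the unique maximizer $t_+$ if $r>\max Z$,*
- *both endpoints as maximizers if $r\in Z$.*

*Select the maximizer by using $t_+$ throughout $Z$, or by using $t_-$ throughout $Z$. Each selection induces a strictly increasing map of angles. If $Z=[r_1,r_2]$ with $r_1<r_2$, then $\mathcal N$ is constant on the segment $\ell([r_1+t_-,r_2+t_+])$.*

*Proof.* The function $\varphi=\mathcal N\circ\ell$ is convex and tends to infinity at $\pm\infty$. Hence $r\mapsto\varphi(r+t_+)-\varphi(r+t_-)$ is continuous and non-decreasing, and it takes both signs. Let $Z$ be its zero set. The statements on maximizers follow from convexity.

Either selection maps $r$ to $r+t_-$ below a threshold and to $r+t_+$ above it. It leaves the remaining line fixed. The induced map is therefore strictly increasing.

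If $r\in[r_1,r_2)$, the right derivatives of $\varphi$ at $r+t_-$ and $r+t_+$ agree. So $\varphi$ is affine on $[r+t_-,r+t_+]$ with equal values at the endpoints, and hence constant there. These intervals overlap, which gives the last claim. ∎

### 3.2 Square waves

**Proposition 3.2.** *Consider a regular box with joint spectral radius $\rho$ and Barabanov norm $\mathcal N$. There is an extremal trajectory whose schedule uses only corners of the box and for which $\omega=\lim_n\xi_n/n$ exists. Moreover:*

*(i) There are one-period products $W_j$ of pairs of $p_j/q_j$-square waves with levels $\gamma_\pm,\lambda_\pm$ such that $\rho^{-q_j}\operatorname{sr}(W_j)\to1$.*

*(ii) If $\omega=p/q$ in lowest terms, then some pair of $p/q$-square waves has a one-period product $W$ with $\operatorname{sr}(W)=\rho^q$.*

*Proof.* Apply Lemma 3.1 to $G$ with the norm $\mathcal N$, and to $H$ with the norm $v\mapsto\max_{\gamma\in[\gamma_-,\gamma_+]}\mathcal N(G(\gamma)v)$. If one side of the box is a point, use the constant selection for that side.

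Composing the action of $D$ with the two selected maps gives a map $F$ as in (R). By (B), every orbit $\xi_n=F^n(\xi_0)$ corresponds to an extremal trajectory. Let $\omega$ be the rotation number of $F$. Preimages of intervals under monotone maps are intervals. Hence there are intervals $J_G$ and $J_H$, possibly empty, such that
$$
\gamma_{n+1}=\gamma_+\iff\xi_n\in J_G+\mathbb Z,\qquad\lambda_{n+1}=\lambda_+\iff\xi_n\in J_H+\mathbb Z. \tag{8}
$$

Let $p,q$ be coprime with $|q\omega-p|<1/q$, and fix $n\ge0$. For $0\le j<q$ and $k\in\mathbb Z$, the numbers $jp/q-k$ run exactly once through $\frac1q\mathbb Z$. The numbers $j\omega-k$ are ordered in the same way. By (7), so are the points $\xi_{n+j}-k$. Those points that lie in a given interval thus correspond to consecutive integers $jp-kq$. By (8), every block of $q$ consecutive steps is one period of a pair of $p/q$-square waves.

The sequence $i\mapsto\xi_{iq}-ip$ is monotone, because it is an orbit of the non-decreasing map $F^q-p$. It equals $\xi_0+i(q\omega-p)+O(1)$. Hence
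$$
\inf_i|\xi_{(i+1)q}-\xi_{iq}-p|\le|q\omega-p|. \tag{9}
$$

Take $p_j/q_j=\omega$ if $\omega$ is rational, and take the continued fraction convergents of $\omega$ otherwise. By (9) there are square wave products $W_j$, vectors $w_j$ with $\mathcal N(w_j)=1$, and signs $\epsilon_j$ such that
$$\rho^{-q_j}W_jw_j-\epsilon_jw_j\to0.$$
The matrices $\rho^{-q_j}W_j$ have operator norm at most $1$ with respect to $\mathcal N$. Each of their limit points has an eigenvalue $\pm1$. This proves (i). In the rational case there are only finitely many different $W_j$, which proves (ii). ∎

### 3.3 The frequency of extremal trajectories

We now consider the boxes $[a,b]\times\{1\}$ with $0\le a<b$. We write $M(\gamma)=A(\gamma,1)=G(\gamma)R$ with $R=H(1)D$, and we denote the joint spectral radius by $\rho(a,b)$.

**Proposition 3.3.** *There is a number $\omega(a,b)\in[0,1]$ such that every extremal trajectory of every Barabanov norm satisfies*
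$$
|\xi_n-\xi_0-n\,\omega(a,b)|\le1\qquad\text{for all }n. \tag{10}
$$
*The functions $\rho$ and $\omega$ are continuous on $\{(a,b)\colon0\le a<b\}$.*

*Proof.* *Step 1: a fixed norm.* Fix a Barabanov norm $\mathcal N$, and let $Z$ be given by Lemma 3.1 for $G$. Let $F^+$ and $F^-$ be the action of $R$ followed by the selection that uses $b$, respectively $a$, on $Z$. Every extremal trajectory satisfies
$$(F^-)^n(\xi_0)\le\xi_n\le(F^+)^n(\xi_0).$$
By (R), estimate (10) follows for this norm once we show that $F^+$ and $F^-$ have the same rotation number.

If $Z$ is a point, then $\xi<\xi'$ implies $F^+(\xi)<F^-(\xi')$. Iterating this inequality proves the claim.

Now let $Z=[r_1,r_2]$ with $r_1<r_2$. Then $\mathcal N$ is constant on the segment $\Sigma_0=\ell([r_1+a,r_2+b])$. We use the following observation.

> (∗) Suppose that $\mathcal N$ is constant on a segment and that a learning rate $\gamma$ is extremal at an interior point. Then $\gamma$ is extremal on the whole segment, and $\mathcal N$ is constant on its image under $M(\gamma)$.

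Indeed, the convex function $v\mapsto\mathcal N(M(\gamma)v)$ then attains its maximum over the segment at an interior point, so it is constant.

Follow the midpoint $w_0$ of $\Sigma_0$ under the selection $F^+$. Let $w_j$ and $\Sigma_j$ be the images of $w_0$ and $\Sigma_0$ under the first $j$ selected matrices. By (∗), $\mathcal N$ is constant on each $\Sigma_j$. If the line of $Rw_j$ never has its parameter in $Z$, then $F^+$ and $F^-$ share an orbit, and we are done. Otherwise let $k$ be the first index at which this happens.

No $Rw_j$ lies on the fixed line of $G$. Otherwise all learning rates would be extremal at $w_j$, and by (∗) on all of $\Sigma_j$. This is impossible, because $R\Sigma_j$ would then meet lines whose parameters lie outside $Z$.

Hence for $j<k$ the extremal learning rate at $w_j$ is unique. By (∗), it is the unique extremal learning rate at all interior points of $\Sigma_j$. At step $k$, both $a$ and $b$ are extremal on all of $\Sigma_k$. By connectedness, all lines of $R\Sigma_k$ have their parameters in $Z$. Its interior points have their parameters in $(r_1,r_2)$, and both $G(a)$ and $G(b)$ send these into $(r_1+a,r_2+b)$.

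Let $J\subseteq(0,1)$ be the interval of angles of the interior of $\Sigma_0$. We have shown that $(F^+)^{k+1}$ and $(F^-)^{k+1}$ map $J$ into $J+p$ for one and the same integer $p$. Both rotation numbers therefore equal $p/(k+1)$.

Every $M(\gamma)$ maps the angle $0$ into $(0,1)$. By monotonicity, the common rotation number lies in $[0,1]$.

*Step 2: independence of the norm.* Let $\mathcal N'$ be another Barabanov norm, and let $(v_n)$ be extremal for $\mathcal N$. The sequence $\mathcal N'(\rho^{-n}v_n)$ is non-increasing and has a positive limit. By compactness, a subsequence of the normalized shifts of the trajectory converges termwise, together with the shifted schedules. The limit is extremal for both norms, so their rotation numbers agree.

*Step 3: continuity.* Let $(a_j,b_j)\to(a,b)$ with $a<b$. Choose Barabanov norms $\mathcal N_j$ with maximum $1$ on the Euclidean unit circle, so that they are $1$-Lipschitz. Choose extremal trajectories starting on that circle, with $\xi_0\in[0,1]$.

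Every subsequence has a further subsequence along which the norms, the trajectories, their schedules, and the numbers $\rho(a_j,b_j)$ and $\omega(a_j,b_j)$ converge. The limit $\mathcal N$ of the norms is a non-zero seminorm that satisfies the identity in (B) with the constant $\lim_j\rho(a_j,b_j)$. Its kernel is a common invariant subspace and is therefore trivial.

So $\mathcal N$ is a Barabanov norm and $\lim_j\rho(a_j,b_j)=\rho(a,b)$. The limit trajectory is extremal and satisfies (10) with $\lim_j\omega(a_j,b_j)$ in place of $\omega(a,b)$. Hence these two numbers agree. ∎

## 4 Asymptotic stability of the momentum optimizer on general ranges

We now combine Sections 2 and 3. We first derive the square wave criterion, then analyze the boundary of stability near a vanishing learning rate (Lemma 4.1), and finally prove Theorem 1.5.

### 4.1 The square wave criterion

*Proof of Theorem 1.4.* A product $W$ of $q$ momentum matrices has determinant $\alpha^q\in(0,1)$. Hence (5) is equivalent to $\operatorname{sr}(W)\le1$. By Lemma 2.1 the condition is necessary.

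Conversely, assume (5). If $\gamma_+\lambda_+=0$, the iterates $\Theta_n$ are constant. If the box is a point, its matrix has spectral radius at most $1$ and determinant $\alpha$, so its powers are bounded. If the box is regular, Proposition 3.2(i) forces $\rho\le1$. A Barabanov norm is then non-increasing along all trajectories. ∎

In particular, for $a<b$ the interval $[a,b]$ is safe if and only if $\rho(a,b)\le1$.

### 4.2 The boundary near a vanishing learning rate

Write $s=s_1$. The matrix $M(0)$ fixes $e_1$, so $\rho(0,s)=1$ and the constant trajectory $e_1$ is extremal. Its angle advances by an even integer per step. Since $\omega(0,s)\in[0,1]$, we get $\omega(0,s)=0$.

For $a\in(0,s)$ let $b(a)\in[s,h^*]$ be the largest $b$ for which $[a,b]$ is safe. By continuity of $\rho$, this maximum exists and $\rho(a,b(a))=1$.

**Lemma 4.1.** *As $a\downarrow0$ we have $b(a)-s=O(a\ln(1/a))$ and $(b(a)-s)/a\to\infty$.*

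*Proof.* Let $\|\cdot\|$ be the norm whose unit ball is the closure of $\mathcal K$ for $h=s$. By Proposition 2.3, $\|\Pi_1\|\le1$ and $\|M(\gamma)\|\le1$ for all $\gamma\in[0,s]$. Since $s\le2<h^*$, the powers of $M(h)$ decay geometrically, uniformly for $h$ near $s$.

*Upper bound.* For $h>s$ the first descent of $(x_n(h))$ passes below $-1$. By the uniform decay, this happens at a bounded index as $h\downarrow s$. Hence there is a smallest $N$ with
$$x_0(s)\ge\dots\ge x_N(s)=-1.$$
Since $x_{k-1}-x_k=h\mu_k$, at $h=s$ we have $\mu_1,\dots,\mu_N\ge0$, $\mu_1=1$, and $\mu_N>0$.

The sequences $\theta(M(h)^je_0)$ and $\mu_{j+1}$ satisfy the same second order recursion and agree for $j=0,1$. So they coincide. Moreover, $M'(h)M(h)^{k-1}e_1=-\mu_ke_0$. The product rule gives
$$
x_N'(s)=-\sum_{k=1}^N\mu_k\mu_{N+1-k}<0. \tag{11}
$$

Let $k=\lceil\ln a/\ln\alpha\rceil$, so that $\alpha^k\le a$. A telescoping sum and Lemma 2.2(ii) give
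$$M(a)^k=M(0)^k+O(ka)=\Pi_1+O(a\ln(1/a)).$$
Let $b\in[s,b(a)]$. The product $M(b)^NM(a)^k$ has spectral radius at most $1$, so its trace is at least $-1-a$. Since $\operatorname{tr}(M(b)^N\Pi_1)=x_N(b)$, we obtain
$$x_N(b)\ge-1-O(a\ln(1/a))$$
uniformly in $b\in[s,b(a)]$. Together with (11), this proves the first claim.

*Lower bound.* Put $b=b(a)$ and $\Delta=a+b-s$. We have just shown that $\Delta\to0$. By Proposition 3.3, $\omega(a,b)\to\omega(0,s)=0$.

For small $a$, the matrix $M(a)$ has the simple eigenvalues $r_a=1-a+O(a^2)$ and $r_a'=\alpha/r_a<r_a$. There is a matrix $Q_a=I+O(a)$ with
$$M(a)=Q_a\big(r_a'I+(r_a-r_a')\Pi_1\big)Q_a^{-1}.$$
In the norm $\|v\|_a=\|Q_a^{-1}v\|$ we therefore have $\|M(a)\|_a\le r_a$. There is also a constant $C$, independent of small $a$, such that
$$\|M(b)^j\|_a\le e^{C\Delta}r_a^j\qquad\text{for all }j\in\mathbb N.$$
For $j$ beyond a fixed bound this follows from the uniform decay. For the remaining $j$ it follows from $\|M(b)\|_a\le1+O(\Delta)$.

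Take the extremal trajectory $(v_n)$ for $[a,b]$ constructed in Proposition 3.2. Its angles form a monotone sequence, being an orbit of a non-decreasing map. By (8) and (10), its first $n$ learning rates contain at most $n\,\omega(a,b)+O(1)$ maximal runs of the value $b$. Hence
$$\|v_n\|_a\le r_a^n\exp\big(C\Delta(n\,\omega(a,b)+O(1))\big)\|v_0\|_a.$$
The left side stays away from zero because $\rho(a,b)=1$. Letting $n\to\infty$ gives
$$\ln(1/r_a)\le C\Delta\,\omega(a,b).$$
Since $\ln(1/r_a)\sim a$ and $\omega(a,b)\to0$, we conclude that $\Delta/a\to\infty$. ∎

### 4.3 Critical schedules along the boundary

*Proof of Theorem 1.5.* *Item (i).* For $c\in(0,h^*)$ we have $\operatorname{sr}(M(c))<1$. So $M(c)$ is a strict contraction in some norm, and small intervals around $c$ are safe. By continuity of $\rho$ there is a largest such interval, and $\tau(c)>0$.

Subintervals of safe intervals are safe. Hence $\tau(c')\ge\tau(c)-|c-c'|$, which gives the Lipschitz property. By Theorem 1.2, $\tau(c)=c$ if and only if $2c\le s$.

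Along any trajectory, $(m_n,m_{n+1})$ is a fixed invertible linear function of $(m_n,\Theta_n)$, and
$$
m_{n+1}=t_nm_n-\alpha m_{n-1},\qquad t_n=(1-\alpha)(h^*/2-\gamma_n). \tag{12}
$$
By Lemma 2.1, an interval is safe if and only if all solutions of (12) with learning rates in that interval are bounded. Safe intervals lie in $[0,h^*]$. The substitution $m_n\mapsto(-1)^nm_n$ replaces $\gamma_n$ by $h^*-\gamma_n$. This gives $\tau(c)=\tau(h^*-c)$.

If $|t_n|\le1-\alpha$ for all $n$, then $\max\{|m_n|,|m_{n+1}|\}$ is non-increasing. On the other hand, the alternating schedule $t_n=(-1)^nt$ has the trace $-t^2-2\alpha$, which violates (5) for $t>1-\alpha$. Hence $\tau(h^*/2)=1$.

*The function $\omega$.* The joint spectral radius for $I_c$ equals $1$. If $0\in I_c$, this follows from $\operatorname{sr}(M(0))=1$. Otherwise it follows from maximality and the continuity of $\rho$. Define
$$\omega(c)=\omega\big(c-\tau(c),\,c+\tau(c)\big).$$
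This function is continuous by (i) and Proposition 3.3.

Consider a critical schedule of period $q$ in $I_c$. Its product has determinant $\alpha^q<1$, so it has an eigenvalue $\pm1$. A Barabanov norm is non-increasing and periodic along the trajectory of an eigenvector, so this trajectory is extremal. Its angle advances by a fixed integer per period. By (10),
$$
q\,\omega(c)\in\mathbb Z. \tag{13}
$$
This integer is even for the eigenvalue $1$ and odd for the eigenvalue $-1$.

For $c\le s/2$ the constant schedule $0$ lies in $I_c$ and is critical with eigenvalue $1$, so $\omega(c)=0$. For $c\ge h^*-s/2$ the constant schedule $h^*$ lies in $I_c$ and is critical with eigenvalue $-1$, so $\omega(c)=1$. By continuity, $\omega$ maps onto $[0,1]$.

*Item (ii)* follows from Proposition 3.2(ii) and (13).

*Item (iii).* By (13) there is no critical schedule in $I_c$. Since $I_c$ is safe, every periodic schedule in $I_c$ has a product of spectral radius less than $1$. On the other hand, an extremal trajectory has constant Barabanov norm. By Lemma 2.1, a shift of its schedule gives iterates that start with $m_0=0$ and do not tend to the minimizer. This schedule cannot be periodic.

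*Item (iv).* Choose $c$ with irrational $\omega(c)$. Then $0\notin I_c$, since the constant schedule $0$ is critical. The schedules of period at most $Q$ in $I_c$ form a compact set on which all spectral radii are less than $1$. This remains true for a slightly larger interval centered at $c$, and that interval is unsafe by maximality.

*Item (v).* If the set of safe pairs were semialgebraic, then $a\mapsto b(a)-s$ would be a semialgebraic function. By Lemma 4.1 it is positive for small $a$. A positive semialgebraic function on a right neighborhood of $0$ is asymptotic to $Ca^r$ for some $C>0$ and $r\in\mathbb Q$ (Puiseux expansion; see [2]). The first estimate in Lemma 4.1 forces $r\ge1$, and the second forces $r<1$. This contradiction completes the proof. ∎
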